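\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf T_\varepsilon}
\DeclareMathOperator{\tr}{tr}
\title{Exact Lower Bounds For Gradient-Free Convex Optimization:\\
Full Interpolation Is Optimal On Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the number of exact function values needed to minimize an $L$-smooth convex function on $\R^d$ to accuracy $\eps$ when a minimizer lies in a ball of radius $R$. With $S=\sqrt{LR^2/\eps}$, Dorn et al.\ proved that randomized algorithms need $d\min\{d,S\}/4096$ values and asked for the true constant. We make the saturated branch of this bound exact. For every $d\ge1$ and $S\ge512d$, at least $(d+1)(d+2)/2$ values are necessary. This is the number of coefficients of a quadratic, so on quadratics no algorithm saves even one query over interpolation. With one query fewer, the worst-case success probability is $O((d/S)^{3/8})$. The accuracy threshold is optimal up to a constant factor. The same argument shows that exactly $d+1$ gradient evaluations are needed on quadratics. The proof is elementary. It uses a Wishart prior with $d-\frac12$ degrees of freedom, under which the optimality gap cannot concentrate near zero on any line of instances. For $1\ll S\ll d$, we also improve the constant $4096$ to $120$.
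\end{abstract}

\section{Introduction}
A quadratic in $d$ variables is determined by $(d+1)(d+2)/2$ of its values. Its minimizer has only $d$ coordinates, and an optimization method needs them only approximately. We ask how many of these evaluations can be saved by adaptivity, randomization, and a positive error tolerance.

The known answers determine the order of magnitude. \citet{Yao} showed that deterministic exact minimization of a quadratic takes $\Omega(d^2)$ values. For smooth convex functions, \citet{Wu1,Wu2} proved deterministic bounds with bounded queries that saturate near $d^{4/3}$. For nonsmooth functions, \citet{Kerger} and \citet{Zhang} obtained bounds of order $d^2/\log d$. The closest work is that of \citet{Dorn}. Their Theorem~2.1 states that, for $S=\sqrt{LR^2/\eps}\ge\sqrt{32}$, a randomized algorithm with unrestricted queries needs
\begin{equation}\label{eq:old}
 T\ge\max\Big\{\frac{5d}{16},\ \frac d{4096}\min\{d,S\}\Big\}
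\end{equation}
values, even on quadratics. At fine accuracy this leaves a factor of about $2048$ to the cost of interpolation, and they list the sharp constant as an open problem. With matrix--vector products in place of values, \citet{BHSW} used Wishart matrices to show that $\Omega(d)$ products are needed at polynomial accuracy. \citet{DEM} and \citet{Shamir} study the dependence on the condition number in that model.

\paragraph{Contributions.}
\emph{The exact query count.} For $S\ge512d$ we raise $d^2/4096$ to $(d+1)(d+2)/2$ (Theorem~\ref{thm:main}). This is the exact randomized complexity of the quadratic class in every dimension. The conclusion fails on that class when $S<\sqrt2(2d+1)$, so the threshold has the right order (Corollary~\ref{cor:exact}).

\emph{Small success probabilities and other oracles.} Below the interpolation budget, the success probability decays polynomially in $S/d$. The proof covers arbitrary linear measurements of the coefficients. It therefore also gives the exact number of gradient calls (Corollary~\ref{cor:gradient}).

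\emph{The unsaturated branch.} For $1\ll S\ll d$, the quadratic complexity lies asymptotically between $dS/120$ and $dS/(2\sqrt2)$ (Proposition~\ref{prop:moderate}). This lower bound recalibrates the posterior inequality of \citet{Dorn}. Our other results do not use that inequality.

\begin{table}[h]
\centering
\caption{Randomized exact-value complexity of convex quadratics. The first row is asymptotic. The lower bounds also hold for the full smooth convex class.}
\smallskip
\begin{tabular}{lccc}
\toprule
Range & \citet{Dorn} & New lower bound & Upper bound\\
\midrule
$1\ll S\ll d$ & $dS/4096$ & $dS/120$ & $dS/(2\sqrt2)$\\
$S\ge512d$ & $d^2/4096$ & $(d+1)(d+2)/2$ & $(d+1)(d+2)/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem setting and the exact lower bound}
We work in the model of \citet{Dorn}. Vector norms are Euclidean and matrix norms are operator norms. The class $\mathcal C_{d,L,R}$ consists of the convex functions on $\R^d$ with $L$-Lipschitz gradient and a global minimizer of norm at most $R$. Its subclass $\mathcal Q_{d,L,R}$ consists of the members of the form
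\[
 f_{A,b}+c,\qquad f_{A,b}(x)=\tfrac12x^\top Ax-b^\top x,\qquad c\in\R .
\]
An algorithm with budget $T$ asks for at most $T$ exact values at arbitrary points. Its queries and its output $\widehat x$ are Borel functions of an independent random seed and the earlier answers. Its \emph{success probability} on a class is the infimum of $\Prob\{f(\widehat x)-\min f\le\eps\}$ over the class. We write $\T$ for the least budget that allows success probability at least $2/3$, and set
\[
 S=\sqrt{LR^2/\eps},\qquad D_k=\frac{(k+1)(k+2)}2 .
\]

\begin{theorem}[Interpolation lower bound]\label{thm:main}
Let $d\ge1$, $S\ge512$, and $k=\min\{d,\lfloor S/512\rfloor\}$. Every algorithm with budget $T<D_k$ has success probability at most
\begin{equation}\label{eq:main}
 \frac58\Big(\frac{512\,k}{S}\Big)^{3/8}
\end{equation}
on $\mathcal Q_{d,L,R}$. In particular,
\[
 \T(\mathcal C_{d,L,R})\ge\T(\mathcal Q_{d,L,R})\ge\frac{(k+1)(k+2)}2 .
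\]
\end{theorem}

Since $D_k\ge\frac12\min\{d,S/512\}^2$, the bound exceeds $d^2/4096$ already for $S\ge12d$. Section~\ref{sec:why} explains the argument, and Appendix~\ref{app:main} proves it.

\begin{corollary}[Exact quadratic complexity]\label{cor:exact}
For every $d\ge1$,
\[
 \T(\mathcal Q_{d,L,R})=\frac{(d+1)(d+2)}2\qquad\text{whenever}\qquad 0<\eps\le\frac{LR^2}{(512d)^2}.
\]
If $\eps>LR^2/(2(2d+1)^2)$, the complexity is strictly smaller.
\end{corollary}
\begin{proof}
The $D_d$ values at $0$, $\pm e_i$ and $e_i+e_j$ $(i<j)$ determine $A$ and $b$, and hence the minimizer $A^\dagger b$. Theorem~\ref{thm:main} gives the reverse inequality. The last claim is Proposition~\ref{prop:upper} with $j=d-1$.
\end{proof}

\begin{corollary}[Strongly convex quadratics]\label{cor:strong}
There is an absolute constant $C$ such that, for $S\ge512d$ and $L/\mu\ge Cd^2$, the complexity of the $\mu$-strongly convex subclass of $\mathcal Q_{d,L,R}$ is exactly $D_d$.
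\end{corollary}

\begin{corollary}[Exact gradient complexity]\label{cor:gradient}
Suppose that a query returns both $f(x)$ and $\nabla f(x)$. For $S\ge512d$, the randomized complexity of $\mathcal Q_{d,L,R}$ is exactly $d+1$ queries.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. For the other branch of \eqref{eq:old} we do not obtain the sharp constant. Appendix~\ref{app:moderate} proves the following estimate.

\begin{proposition}[Moderate accuracy]\label{prop:moderate}
If $S\to\infty$ and $S/d\to0$, then
\[
 \frac1{120}\le\liminf\frac{\T(\mathcal Q_{d,L,R})}{dS}
 \le\limsup\frac{\T(\mathcal Q_{d,L,R})}{dS}\le\frac1{2\sqrt2}.
\]
\end{proposition}

\section{Why the last query cannot be skipped}\label{sec:why}
One query is spent on the unknown constant $c$. Each further query is a linear measurement of $(A,b)$. An algorithm with budget $D_d-1$ therefore leaves at least a line of pairs $(A,b)$ consistent with its answers. It has some control over this line, so we look for a prior that is hard on \emph{every} line.

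We use the density proportional to
\begin{equation}\label{eq:prior}
 \rho(A,b)=(\det A)^{-5/4}\exp\big(-\tfrac12\tr A-\tfrac12b^\top A^{-1}b\big),\qquad A\succ0 .
\end{equation}
Fix a line and an output $x$, and let $g$ be the optimality gap of $x$ along the line. Then $\rho=we^{-g}$, where $w$ is $(\det A)^{-5/4}$ times the exponential of an affine function. The weight $w$ is log-convex. Because $5/4>1$, it is not integrable where the line leaves the positive-definite cone. Only the factor $e^{-g}$ can keep the mass there finite, so the gap cannot stay small along the line.

We quantify this by showing that the $w$-mass of $\{g\le u\}$ grows at least like $u^{3/16}$, in every dimension. The gap is thus bounded below by a constant with constant probability. Because $5/4<3/2$, the prior itself has finite mass. It typically gives $\|A\|=O(d)$ and $\|A^{-1}b\|^2=O(d)$, so a constant gap corresponds to $S$ of order $d$.

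The Wishart family and the description of the posterior as a restriction to an affine subspace come from \citet{Dorn}. They take a positive power of the determinant, which makes the density log-concave, and apply a matrix-weighted Brascamp--Lieb inequality. The exponent below $-1$, the random linear term, and the growth estimate on a line are the new ingredients here.

\section{Conclusion and open questions}
Once $\eps$ is below a fixed multiple of $LR^2/d^2$, minimizing a convex quadratic from its values costs exactly as much as learning it. The value of $S/d$ at which this begins lies between $2\sqrt2$ and $512$, and we have not located it. The constant in the range $S\ll d$ also remains undetermined. For the full class $\mathcal C_{d,L,R}$, Theorem~\ref{thm:main} is a lower bound only; we claim no matching upper bound there.

\appendix
\section*{Guide to the appendices}
Appendix~\ref{app:main} proves Theorem~\ref{thm:main}. It passes from a segment to a line, then to adaptive measurements, and ends with the numerical calibration. Appendix~\ref{app:cor} contains the upper bound and the two remaining corollaries. Appendix~\ref{app:moderate} treats moderate accuracy.

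\section{Proof of the exact lower bound}\label{app:main}
Put $\theta=3/16$. Let $t\mapsto(A_t,b_t)$ be a nonconstant affine map from $\R$ to $\mathrm{Sym}_d\times\R^d$. Suppose that the open interval $I=\{t:A_t\succ0\}$ is nonempty. Fix $x\in\R^d$, and for $t\in I$ define
\[
 r_t=A_tx-b_t,\qquad
 g(t)=f_{A_t,b_t}(x)-\min f_{A_t,b_t}=\tfrac12r_t^\top A_t^{-1}r_t .
\]
The function $g$ is smooth and nonnegative. It is convex, being the supremum over $z$ of the affine functions $f_{A_t,b_t}(x)-f_{A_t,b_t}(z)$. Since $\frac12b_t^\top A_t^{-1}b_t=g(t)-f_{A_t,b_t}(x)$, the function \eqref{eq:prior} factors as
\begin{equation}\label{eq:factor}
 \rho(A_t,b_t)=w(t)e^{-g(t)},\qquad w(t)=e^{c_0+c_1t}(\det A_t)^{-5/4},
\end{equation}
for some real $c_0,c_1$.

\subsection{Mass and slope on a segment}
\begin{lemma}[Segment estimates]\label{lem:segment}
Let $t_-<t_+$ be points of $I$ with $g(t_\pm)\le u$, and put $\ell=t_+-t_-$. There are $\alpha,\beta\ge1$ such that
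\begin{gather}
 -\ell g'(t_-)\le(1+\alpha)^2u,\qquad \ell g'(t_+)\le(1+\beta)^2u,\label{eq:slope}\\
 \theta\int_{t_-}^{t_+}w\le\frac{\ell\,w(t_-)}{(1+\alpha)^2}+\frac{\ell\,w(t_+)}{(1+\beta)^2}.\label{eq:mass}
\end{gather}
\end{lemma}
\begin{proof}
After an affine change of parameter, $t_-=0$ and $t_+=1$. Let $\lambda_1,\dots,\lambda_d>0$ be the eigenvalues of $A_0^{-1}A_1$, and set
\[
 \alpha^2=\max\{1,\max_j\lambda_j\},\qquad \beta^2=\max\{1,\max_j\lambda_j^{-1}\}.
\]
Thus $A_1\preceq\alpha^2A_0$ and $A_0\preceq\beta^2A_1$.

\emph{Slopes.} Put $y=A_0^{-1}r_0$. Differentiation gives
\[
 -2g'(0)=y^\top(A_1-A_0)y-2y^\top(r_1-r_0)=y^\top A_1y-2y^\top r_1+y^\top A_0y .
\]
Here $y^\top A_0y=2g(0)\le2u$, so $y^\top A_1y\le2\alpha^2u$. The Cauchy--Schwarz inequality gives
$|y^\top r_1|\le(y^\top A_1y)^{1/2}(2g(1))^{1/2}\le2\alpha u$. Hence $-g'(0)\le(1+\alpha)^2u$. Reversing the segment gives the second inequality in \eqref{eq:slope}.

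\emph{Mass.} We have $w(t)=w(0)e^{c_1t}\prod_j(1-t+t\lambda_j)^{-5/4}$. Define
\[
 h(t)=w(t)\big[(1-t+t\alpha^2)(1-t+t\beta^{-2})\big]^{5/4}.
\]
The first new factor is either identically one or cancels a factor with $\lambda_j>1$. The second is either identically one or cancels a factor with $\lambda_j<1$. So $h$ is a product of log-convex functions, and in particular it is convex. Therefore
\[
 h(t)\le(1-t)\,w(0)+t\,w(1)(\alpha/\beta)^{5/2}.
\]
Insert this bound in $\int w$, and substitute $t\mapsto1-t$ in the second term. This gives
\[
 \int_0^1w\le w(0)K(\alpha,\beta)+w(1)K(\beta,\alpha),\qquad
 K(\alpha,\beta)=\int_0^1\frac{(1-t)\,dt}{[(1-t+t\alpha^2)(1-t+t\beta^{-2})]^{5/4}} .
\]
Use $1-t+t\beta^{-2}\ge1-t$, and then Chebyshev's integral inequality for an increasing and a decreasing function. For $\alpha>1$,
\[
 K(\alpha,\beta)\le\int_0^1(1-t)^{-1/4}dt\int_0^1(1-t+t\alpha^2)^{-5/4}dt
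 =\frac{16}3\cdot\frac{1-\alpha^{-1/2}}{\alpha^2-1}.
\]
Since $\sqrt\alpha\le(1+\alpha)/2$, we have $1-\alpha^{-1/2}\le(\alpha-1)/(\alpha+1)$. Hence $\theta K(\alpha,\beta)\le(1+\alpha)^{-2}$. This also holds for $\alpha=1$, where $K\le4/3$. The same bound with $\alpha$ and $\beta$ exchanged proves \eqref{eq:mass}.
\end{proof}

\subsection{A small-gap inequality on every line}
\begin{lemma}[Small gaps on a line]\label{lem:line}
Suppose that $Z=\int_Iwe^{-g}<\infty$. Then, for every $\eps>0$,
\[
 \frac1Z\int_{\{g\le\eps\}}we^{-g}\le\frac{\eps^\theta}{\Gamma(1+\theta)} .
\]
\end{lemma}
\begin{proof}
Let $I_u=\{t\in I:g(t)\le u\}$ and $\Phi(u)=\int_{I_u}w$. Then $\Phi(u)\le e^uZ<\infty$. Fix $u>\inf g$, so that $I_u$ is an interval of positive length.

\emph{Shape of $I_u$.} The polynomial $\det A_t$ vanishes at any finite endpoint $t_0$ of $I$. Near $t_0$, the weight $w$ is thus at least a positive multiple of $|t-t_0|^{-5/4}$, which is not integrable. Since $\Phi(u)<\infty$, every finite endpoint of $I_u$ lies in $I$. At such a point $g=u$, and $g'\ne0$ by convexity.

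Also $I_u\ne\R$. Indeed, $I=\R$ forces $A_t$ to be constant. Then $b_t$ is nonconstant, and $g$ is a quadratic polynomial with positive leading coefficient. So $I_u$ is a compact interval or a closed half-line. All nonempty sublevel sets of $g$ have the same recession directions, so the type does not depend on $u$. By the implicit function theorem,
\[
 \Phi'(u)=\sum_{t\text{ a finite endpoint of }I_u}\frac{w(t)}{|g'(t)|}.
\]

\emph{Growth.} We claim that
\begin{equation}\label{eq:growth}
 u\Phi'(u)\ge\theta\Phi(u).
\end{equation}
If $I_u=[t_-,t_+]$, this follows by substituting \eqref{eq:slope} into \eqref{eq:mass}. If $I_u=[t_-,\infty)$, Lemma~\ref{lem:segment} gives, for every $t_+>t_-$,
\[
 \theta\int_{t_-}^{t_+}w\le\frac{u\,w(t_-)}{|g'(t_-)|}+(t_+-t_-)w(t_+).
\]
The last term tends to zero along some sequence $t_+\to\infty$, because $w$ is integrable on $I_u$. The other half-line is symmetric. This proves \eqref{eq:growth}.

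\emph{Conclusion.} First let $\eps>\inf g$, and put $M=\Phi(\eps)/\eps^\theta>0$. By \eqref{eq:growth}, $\Phi(u)/u^\theta$ is nondecreasing, and hence $\Phi'(u)\ge M\theta u^{\theta-1}$ for $u\ge\eps$. Therefore
\[
 \int_{\{g\le\eps\}}we^{-g}\le M\eps^\theta,\qquad
 \int_{\{g>\eps\}}we^{-g}\ge M\int_\eps^\infty\theta u^{\theta-1}e^{-u}du .
\]
The ratio in the lemma is thus at most $\eps^\theta$ divided by
\[
 \eps^\theta+\int_\eps^\infty\theta u^{\theta-1}e^{-u}du
 \ge\int_0^\infty\theta u^{\theta-1}e^{-u}du=\Gamma(1+\theta).
\]
The case $\eps=\inf g$ follows by a limit from above. For $\eps<\inf g$ the integral is zero.
\end{proof}

\subsection{The prior and adaptive linear measurements}
Let $A$ have density proportional to $(\det A)^{-3/4}e^{-\tr A/2}$ on the positive-definite cone. This is the Wishart law with $n=d-\frac12$ degrees of freedom, which exists because $n>d-1$. Let $b=A^{1/2}\xi$, where $\xi$ is an independent standard Gaussian vector. The joint density of $(A,b)$ is then proportional to \eqref{eq:prior}.

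The pair $(A,b)$ lies in a Euclidean space of dimension $N=D_d-1$. A \emph{measurement algorithm} adaptively evaluates a bounded number of linear functionals of $(A,b)$ and outputs a point $\widehat x$. It uses Borel rules and an independent seed. We call it \emph{incomplete} if, on every run, its functionals span a space of dimension less than $N$.

\begin{proposition}[Incomplete measurements]\label{prop:incomplete}
Under this prior, every incomplete measurement algorithm satisfies
\[
 \Prob\{f_{A,b}(\widehat x)-\min f_{A,b}\le\eps\}\le\frac{\eps^\theta}{\Gamma(1+\theta)}.
\]
\end{proposition}
\begin{proof}
Condition on the seed, and write $z=(A,b)$. Skip each functional that lies in the span of the earlier ones, since its value is known. Orthonormalize the others. Then complete them to an orthonormal basis by applying Gram--Schmidt to a fixed basis. We obtain orthonormal vectors $v_1,v_2(y_1),\dots,v_N(y_1,\dots,y_{N-1})$, Borel in their arguments, where $y_i=\langle v_i,z\rangle$. The output is a function of $y'=(y_1,\dots,y_{N-1})$.

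The map $z\mapsto y$ is a Borel bijection with inverse $z=\sum_iy_iv_i$. It preserves Lebesgue measure, by induction on $N$ and Fubini's theorem. Indeed, $v_1$ is constant, and for each fixed $y_1$ the remaining coordinates define a map of the same kind on $v_1^\perp$.

Given $y'$, the pair $z$ therefore lies on the line $\sum_{i<N}y_iv_i+tv_N$. Its conditional density in $t$ is proportional to $\rho$, and the normalizing integral is almost surely finite and positive. Apply Lemma~\ref{lem:line} with $x=\widehat x(y')$, and average over $y'$ and the seed.
\end{proof}

\subsection{Smoothness and localization under the prior}
We use the numerical bound $\Gamma(s)\ge0.88$ for $s>0$.

\begin{lemma}[Valid instances]\label{lem:valid}
For every $K>0$,
\begin{equation}\label{eq:radius}
 \Prob\{\|A^{-1}b\|^2>K\}\le\frac1{0.88}\Big(\frac d{2K}\Big)^{1/4}.
\end{equation}
The event $\mathcal V=\{\|A\|\le16d,\ \|A^{-1}b\|^2\le32d\}$ has probability at least $0.566$.
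\end{lemma}
\begin{proof}
Let $s=1/(A^{-1})_{11}$ be the Schur complement of the lower-right block $A'$ of $A$. Replacing the coordinate $A_{11}$ by $s$ has unit Jacobian. Moreover $\det A=s\det A'$, and $\tr A-s$ does not depend on $s$. So $s$ has density proportional to $s^{-3/4}e^{-s/2}$, and
\[
 \Prob\{s\le a\}\le(a/2)^{1/4}/\Gamma(5/4).
\]
By rotation invariance, $\|A^{-1}b\|^2=\xi^\top A^{-1}\xi$ has the law of $\|\xi\|^2/s$ with $s$ independent of $\xi$. Jensen's inequality gives $\E\|\xi\|^{1/2}\le d^{1/4}$, and \eqref{eq:radius} follows. At $K=32d$ its right side is less than $0.402$.

Next we show that $\Prob\{\|A\|>16d\}\le1/32$. For $d=1$ this is Markov's inequality, since $\E A=1/2$. For $d\ge2$ we use the bidiagonal model of \citet{DE}. For real $n>d-1$, the Wishart eigenvalues are distributed as the squared singular values of a bidiagonal matrix with independent entries: $\chi_n,\dots,\chi_{n-d+1}$ on the diagonal and $\chi_{d-1},\dots,\chi_1$ below it. The norm of a nonnegative matrix is monotone in its entries. Raising $n$ from $d-\frac12$ to $d$ thus shows that $\|A\|$ is stochastically dominated by $\|G\|^2$, where $G$ is a $d\times d$ standard Gaussian matrix. The bound $\Prob\{\|G\|>2\sqrt d+t\}\le e^{-t^2/2}$ \citep[Theorem~II.13]{DS} gives
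\[
 \Prob\{\|A\|>16d\}\le e^{-2d}<1/32 .
\]
Finally, $1-0.402-1/32>0.566$.
\end{proof}

\subsection{The constant term and the threshold 512}\label{app:finish}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
A quadratic in $k$ variables can be regarded as a quadratic on $\R^d$ that ignores the other coordinates. So it suffices to treat $k=d$. Rescaling arguments and values preserves $S$, and we may assume
\[
 L=16d,\qquad R^2=32d,\qquad \eps=512d^2/S^2=2^{-9}(512d/S)^2 .
\]
Then $f_{A,b}+c\in\mathcal Q_{d,L,R}$ for all $(A,b)\in\mathcal V$ and all $c\in\R$.

Consider an algorithm with success probability $p$ and budget $D_d-1=N$, padded if necessary. Its first query $x_1$ depends only on the seed. For $H>0$, draw $\zeta$ uniformly from $[-H,H]$, independently of everything else. Run the algorithm, answering each query $x$ by
\[
 \zeta+f_{A,b}(x)-f_{A,b}(x_1).
\]
The first answer requires no measurement, and each later answer requires one. This is an incomplete measurement algorithm.

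Fix $(A,b)\in\mathcal V$. The simulated objective is $f_{A,b}+c$ with $c=\zeta-f_{A,b}(x_1)$. Compare the joint law of the seed and $c$ with the law under which $c$ is independent and uniform on $[-H,H]$. Their total variation distance is
\[
 \E\min\{1,|f_{A,b}(x_1)|/(2H)\},
\]
which tends to zero as $H\to\infty$. Under the second law, the algorithm succeeds with probability at least $p$. So the success probability of the simulation on $(A,b)$ has limit inferior at least $p$. Fatou's lemma and Proposition~\ref{prop:incomplete} now give
\begin{equation}\label{eq:final}
 p\,\Prob(\mathcal V)\le\frac{\eps^{3/16}}{\Gamma(19/16)} .
\end{equation}
By Lemma~\ref{lem:valid} and $2^{-27/16}<0.3105$,
\[
 p\le\frac{0.3105}{0.88\cdot0.566}\Big(\frac{512d}S\Big)^{3/8}
 \le\frac58\Big(\frac{512d}S\Big)^{3/8}.
\]
This is \eqref{eq:main}. It is less than $2/3$ because $S\ge512d$.
\end{proof}

\section{Upper bounds, strong convexity, and gradient queries}\label{app:cor}
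\subsection{Saving queries at coarser accuracy}
The next method implements the classical Chebyshev iteration \citep{Nem} with function values. Symmetry of the Hessian lets it avoid repeated measurements.

\begin{proposition}[Partial interpolation]\label{prop:upper}
If $0\le j\le d-1$ and $S<\sqrt2(2j+3)$, then
\[
 \T(\mathcal Q_{d,L,R})\le1+d+\sum_{i=1}^j(d-i+1)=D_d-\binom{d-j+1}2 .
\]
\end{proposition}
\begin{proof}
Let $C_{2j+3}$ be the Chebyshev polynomial of the first kind of degree $2j+3$, and put
\[
 \pi(\lambda)=\frac{(-1)^{j+1}C_{2j+3}(\sqrt{\lambda/L})}{(2j+3)\sqrt{\lambda/L}},\qquad
 P(\lambda)=\frac{1-\pi(\lambda)}\lambda .
\]
Then $\pi(0)=1$, $P$ is a polynomial of degree $j$, and $\lambda\pi(\lambda)^2\le L/(2j+3)^2$ on $[0,L]$. Let $x^\star$ be a minimizer of norm at most $R$. Since $x^\star-P(A)b=\pi(A)x^\star$, the gap at $P(A)b$ is at most $LR^2/(2(2j+3)^2)<\eps$.

It remains to approximate $P(A)b$ uniformly over the class. Let $h>0$ be small; the constants in $O(h)$ depend only on $d,L,R$. The values at $0$ and $he_1,\dots,he_d$ give $\widetilde b=b+O(h)$. For $i=1,\dots,j$, choose a unit vector $v_i$ orthogonal to its predecessors such that
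\[
 \widetilde b,\ \widetilde Av_1,\dots,\widetilde Av_{i-1}\in V_i:=\operatorname{span}\{v_1,\dots,v_i\}.
\]
Query $v_i$, and query $v_i+he$ for the $d-i$ vectors $e$ of an orthonormal basis of $V_i^\perp$. These values give $v_i^\top Av_i$ and each $e^\top Av_i$ up to $O(h)$. The components along $v_1,\dots,v_{i-1}$ were estimated earlier, by symmetry. Together they define $\widetilde Av_i$.

The vectors $\widetilde Av_i$ are exact products with a symmetric matrix $\widetilde A=A+O(h)$, namely the one whose compression to $V_j^\perp$ equals that of $A$. They determine $P(\widetilde A)\widetilde b=P(A)b+O(h)$. For small $h$, this point has gap at most $\eps$.
\end{proof}

\subsection{Strongly convex quadratics}
\begin{proof}[Proof of Corollary~\ref{cor:strong}]
Let $v$ be a unit eigenvector for the least eigenvalue $\lambda_{\min}$ of $A$. Then $\|A^{-1}b\|^2\ge\langle v,\xi\rangle^2/\lambda_{\min}$. Given $A$, we have $\langle v,\xi\rangle^2\ge1$ with probability greater than $0.3$. By \eqref{eq:radius},
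\[
 \Prob\Big\{\lambda_{\min}<\frac{16}{Cd}\Big\}\le\frac{(8/C)^{1/4}}{0.3\cdot0.88}\le0.01
\]
for a sufficiently large absolute $C$. In the normalization $L=16d$, the hypothesis reads $\mu\le16/(Cd)$. Repeat Appendix~\ref{app:finish} with the event $\mathcal V\cap\{\lambda_{\min}\ge\mu\}$, whose probability is at least $0.556$. Inequality \eqref{eq:final} gives $p<0.64<2/3$. Interpolation gives the upper bound.
\end{proof}

\subsection{Gradient queries}
\begin{proof}[Proof of Corollary~\ref{cor:gradient}]
The gradients at $0,e_1,\dots,e_d$ determine $(A,b)$, so $d+1$ queries suffice. Now consider an algorithm with $d$ queries $x_1,\dots,x_d$. Simulate its values as in Appendix~\ref{app:finish}, and simulate each gradient $Ax_i-b$ by $d$ linear measurements.

On any run there is a vector $z\ne0$ orthogonal to $x_2-x_1,\dots,x_d-x_1$. The quadratic $\frac12\langle z,x-x_1\rangle^2$ and its gradient vanish at every query point. Hence all the measured functionals annihilate the nonzero pair $(zz^\top,zz^\top x_1)$, and the simulation is incomplete. So \eqref{eq:final} holds, and $p\le5/8$.
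\end{proof}

\section{The constant at moderate accuracy}\label{app:moderate}
Let $W=X^\top X$, where $X$ is an $n\times d$ standard Gaussian matrix, $n=d+m$, $m\ge64$ and $d\ge8m$. Fix a unit vector $u$, and put $Y=W^{-1}u$. Let $\mathcal H$ consist of an independent seed and the answers to $q$ adaptive queries $x\mapsto x^\top Wx$. Set $J=(m-1)\E[W^{-1}\mid\mathcal H]$. We use three known facts.
\begin{enumerate}
\item[(i)] $\E\|J\|\le2+4q/n$ \citep[Lemma~B.6 and Proposition~B.7]{Dorn}.
\item[(ii)] $1/(u^\top Y)\sim\chi^2_{m+1}$, and $a^2:=\E\|Y\|^2=(n-1)/[m(m-1)(m-3)]$. The variance of $\|Y\|/a$ is at most $3/m$ \citep[Appendix~B.4]{Dorn}.
\item[(iii)] For $t\ge1$, $\Prob\{\lambda_{\min}(W)\le(m+1)^2/(e^2t^2n)\}\le t^{-(m+1)}$ and $\Prob\{\|X\|>\sqrt n+\sqrt d+t\}\le e^{-t^2/2}$ \citep[Propositions~10.1, 10.3 and~10.4]{HMT}.
\end{enumerate}
We follow the correlation argument of \citet{Dorn}. Instead of amplifying the success probability by repeated runs, we restrict to an observable success event.

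\begin{proof}[Proof of Proposition~\ref{prop:moderate}]
The upper bound is Proposition~\ref{prop:upper} with $j=\lfloor S/(2\sqrt2)\rfloor$.

For the lower bound, fix a small $\eta>0$. Put $\gamma=1/(3e^2)$,
$m=\lceil(1+\eta)\sqrt{8/\gamma}\,d/S\rceil$, and $\sigma=d/m$. Then $m,\sigma\to\infty$. Normalize $L=4(1+\eta)d$ and $R^2=(1+\eta)d/m^3$, so that $\eps=LR^2/S^2\le\gamma/(2m)$. By (ii) and (iii), $f=f_{W,u}$ belongs to $\mathcal Q_{d,L,R}$ with probability $1-o(1)$.

Run an algorithm with budget $T$ and success probability at least $2/3$, and query its output, so that $q=T+1$. The event
\[
 \mathcal E=\{f(\widehat x)\le-(1-\gamma-\eta)/(2m)\}
\]
is determined by $\mathcal H$. Its probability $p$ is at least $2/3-o(1)$, since $\min f=-u^\top Y/2$ and $mu^\top Y\to1$ in probability.

On $\mathcal E$, apart from an event of probability $o(1)$, we have
$(\widehat x-Y)^\top W(\widehat x-Y)\le(\gamma+\eta+o(1))/m$. By (ii) and (iii), this gives
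\[
 \|\widehat x-Y\|^2\le\big(\tfrac13+e^2\eta+o(1)\big)\|Y\|^2 .
\]
The cosine of the angle between $\widehat x$ and $Y$ is then at least $(2/3-e^2\eta)^{1/2}-o(1)$. By (ii), $(m-1)\|Y\|/\sqrt\sigma\to1$ in $L^2$. Hence
\[
 \E[\mathbf 1_{\mathcal E}\|Ju\|]
 \ge(m-1)\,\E\Big[\mathbf 1_{\mathcal E}\frac{\langle\widehat x,Y\rangle}{\|\widehat x\|}\Big]
 \ge\Big(p\sqrt{2/3-e^2\eta}-o(1)\Big)\sqrt\sigma .
\]
On the other hand, $\|Ju\|^2\le\|J\|\,u^\top Ju$. Also $\E[\mathbf 1_{\mathcal E}u^\top Ju]=p+o(1)$, because $(m-1)u^\top Y\to1$ in $L^1$. The Cauchy--Schwarz inequality and (i) yield
\[
 2+\frac{4(T+1)}d\ge\E\|J\|\ge\Big(\frac23\Big(\frac23-e^2\eta\Big)-o(1)\Big)\sigma .
\]
Finally, $\sigma/S\to1/((1+\eta)e\sqrt{24})$. Letting $\eta\downarrow0$ gives
\[
 \liminf\frac T{dS}\ge\frac1{9e\sqrt{24}}>\frac1{120}.\qedhere
\]
\end{proof}

\end{document}
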